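# The Smoothed Cost of Simulating Coherent Risk Measures with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coherent risk measure built from $k$ generalized scenarios is the largest of $k$ expected losses. In the worst case it costs about $k$ times as much to estimate as one expectation, yet screening with common random numbers often costs far less. We study this gap by smoothed analysis. Suppose that the outputs are normal, with an arbitrary unknown covariance matrix $\Sigma$ and standard deviations at most a known $\sigma$. Suppose also that the mean vector is an arbitrary vector plus a $\mathcal N(0,\tau^2\Sigma)$ perturbation, where $\tau\le1$. We give a procedure, valid for every mean vector, that finds a scenario within $\epsilon\le\sigma$ of the worst. Its expected cost is at most $k/\tau^2+\sigma/(\tau\epsilon)$, up to logarithmic factors. For $\tau\ge\epsilon/\sigma$, no valid procedure improves on this for all $\Sigma$ by more than logarithmic factors. For fixed $\tau$ and confidence levels, we obtain a confidence interval of width $L\le\sigma/4$ at the cost of knowing the worst scenario in advance, plus at most $k+N^{3/4}$ up to logarithmic factors, where $N=\sigma^2/L^2$. In an example, procedures that retain the worst scenario through screening cost at least a constant times $k\sqrt N$. The main tool is a dimension-free bound on the probability that a normal vector lies near two non-parallel facets of a polyhedron.

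## Table of Contents

Chapter 1. Introduction
Chapter 2. A Framework for Counting Survivors
Chapter 3. Procedures with Thinning
Chapter 4. Limits on Efficiency
References
Appendix A. Algorithms
Appendix B. Proofs

# CHAPTER 1. Introduction

A risk manager who specifies a coherent risk measure by generalized scenarios (Artzner et al., 1999) would like to use many of them, but each one has to be simulated. Lesnevski (2006) attacked this difficulty by adding screening and common random numbers (CRN) to the fixed-width procedure of Chen and Dudewicz (1976). In his experiments, the largest of 64 or 256 means often cost little more than it would for a *clairvoyant*, who is told which scenario matters.

His Section 4.2.1 offers an explanation. Scenarios with similar means tend to have similar sample paths, so CRN separates them easily, and near-ties should seldom be expensive. This cannot hold for every problem, because $k$ independent tied scenarios must all be simulated at length. *We ask whether it holds for a typical problem, however the scenarios are arranged, and how many scenarios can then be included at negligible cost.* Following Spielman and Teng (2004), we let an adversary choose the problem, perturb it at random, and average the cost over the perturbation.

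We call the scenarios *systems*, and we call the one with the largest expected loss the *best*. There are $k\ge2$ systems. The replications $(X_{1j},\dots,X_{kj})$, $j=1,2,\dots$, are independent $\mathcal N(\mu,\Sigma)$ vectors, where $\Sigma$ may be singular. The user knows neither $\mu$ nor $\Sigma$, but knows a bound $\sigma$ on the standard deviations $\sigma_i$ of the outputs. Let $*$ be the smallest index that maximizes $\mu_i$, and let $s_{hi}$ be the standard deviation of $X_{h1}-X_{i1}$.

A procedure goes through the replications in order. In each, it evaluates a subset of the systems, chosen from what it has already seen and possibly at random. It must stop almost surely. Its *cost* is the number of outputs that it evaluates.

Our coverage guarantees hold for fixed $(\mu,\Sigma)$. Only the analysis of cost treats the problem as random. For that purpose, let

$$\mu_i=\mu_i^0+\langle v_i,Z\rangle,\qquad d_{hi}:=\|v_h-v_i\|,\qquad w:=\mathrm E\max_i\langle v_i,Z\rangle, \tag{1.1}$$

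where $Z$ is a standard normal vector and the numbers $\mu^0_i$ and vectors $v_i$ are arbitrary. The matrix $\Sigma$ may depend on $Z$. For a constant $\kappa\ge1$, define the event

$$\mathcal G:=\{s_{hi}\le\kappa d_{hi}\text{ and }\sigma_i\le\sigma\text{ for all }h,i\}. \tag{1.2}$$

The first inequality is our version of Lesnevski's premise: two systems that respond alike to the perturbation also respond alike to the random numbers. The procedures do not use $\mu^0$, $v_i$ or $\kappa$, and they perturb nothing themselves.

The answer is simplest to state for the perturbation of Section 1.1, with its size and the confidence levels fixed. Let $L$ be the width of the interval and $N:=\sigma^2/L^2$. Suppose that the standard deviations are all of order $\sigma$, so that the clairvoyant's cost is of order $N$.

1. A procedure that also discards *redundant* systems exceeds the clairvoyant's expected cost by at most $k+N^{3/4}$, up to logarithmic factors, for every $\mu^0$ and $\Sigma$. The excess is negligible when $k\log^5N=o(N)$.
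2. No valid procedure can extend this range of $k$, for all $\Sigma$, by more than logarithmic factors.
3. Lesnevski's CRN procedures lose this property much sooner. On a one-parameter grid of scenarios, their expected cost is at least of order $k\sqrt N$.

Behind the first statement is a result on selection. With the same conventions, the smoothed cost of finding a system within $\epsilon$ of the best is $k+\sigma/\epsilon$, up to logarithmic factors. The worst-case cost is of order $k\sigma^2/\epsilon^2$ (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006).

The closest earlier results are of two kinds. Saad et al. (2023) identify the best system exactly under unknown covariance. Up to a logarithm, system $i$ costs them the smallest value of $\max\{1,s_{hi}^2/(\mu_h-\mu_i)^2\}$ over better systems $h$. This bound can have infinite expectation under (1.1). Jang et al. (2024) average the cost over independent normal priors, with independent sampling and an error probability that is also averaged. Their analysis rests on the density of the top gap at zero, as does our lower bound of order $1/\epsilon$. Beier and Vöcking (2006) use such gaps in the smoothed analysis of binary optimization. We know of no earlier bound that is additive in $k$ and $1/\epsilon$ for arbitrary covariance.

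Discarding nearly identical candidates by a paired test with a tolerance goes back at least to Moore and Lee (1994); see also Kim and Nelson (2001). Our contribution is the analysis of how many candidates survive a version of this test. Chapter 2 bounds their number, Chapter 3 derives the cost of the procedures, and Chapter 4 gives lower bounds. Appendix A specifies the algorithms and Appendix B contains the remaining proofs. Throughout, $C$ and $c$ are positive absolute constants, and $\phi$, $\Phi$ and $z_p$ are the standard normal density, distribution function and quantile.

## 1.1. Proportional Perturbation

Fix any $\mu^0$ and any $\Sigma$ with all $\sigma_i\le\sigma$, and let $\mu\sim\mathcal N(\mu^0,\tau^2\Sigma)$, where $0<\tau\le1$. This is also the conjugate prior for a normal mean given its covariance, as used in simulation by Chick and Inoue (2001). Here $d_{hi}=\tau s_{hi}$, so $\mathcal G$ always holds with $\kappa=1/\tau$. Moreover, $w\le\tau\sigma\sqrt{2\log k}$.

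## 1.2. Perturbed Portfolio

Let $Y_i$ be the vector of losses on some instruments under scenario $i$, with $Y_1,\dots,Y_k$ jointly normal under CRN. The holdings are $\pi=\pi^0+\tau Z$ and the output of system $i$ is $\langle\pi,Y_i\rangle$. Then $d_{hi}=\tau\|\mathrm EY_h-\mathrm EY_i\|$.

Suppose that, for every unit vector $u$, the standard deviation of $\langle u,Y_h-Y_i\rangle$ is at most $\kappa_0\|\mathrm EY_h-\mathrm EY_i\|$. Then $\mathcal G$ contains the event $\|\pi\|\le R$, with $\kappa=\max\{1,\kappa_0R/\tau\}$ and a suitable $\sigma$. If the scenarios come from a family $Y_\theta$ that is Lipschitz in mean square, and $\theta\mapsto\mathrm EY_\theta$ has a Lipschitz inverse, then one $\kappa_0$ serves for every grid of values of $\theta$.

## 1.3. A Grid of Similar Scenarios

Let $\theta_i=i/k$ and

$$X_{ij}=(Z_1+G_{1j})+\theta_i(Z_2+G_{2j})-\theta_i^2/2,$$

where all the $Z$'s and $G$'s are independent standard normal variables. The $Z$'s are the perturbation and the $G$'s are the simulation noise. This is a case of Section 1.1 with $\tau=1$ and $1\le\sigma_i^2\le2$. The best system is the one whose $\theta_i$ is nearest to $Z_2$.

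# CHAPTER 2. A Framework for Counting Survivors

After $n$ replications, screening resolves differences of about $r\,d_{hi}$, where $r$ is proportional to $n^{-1/2}$. Each survivor costs $n$. To keep the later stages affordable, the expected number of extra survivors must therefore be of order $r^2$.

The inequality of Nazarov (2003) bounds the probability of being within $r$ of the boundary of a polyhedron. It leads to an expected count of order $kr$, up to a logarithm, and the grid of Section 1.3 does have that many near-winners. However, their vectors $v_i$ lie on a line. We show that near-winners that span a plane occur with probability of order $r^2$, and that near-winners along a line are few once the redundant ones are removed.

## 2.1. Two Gaussian Inequalities

**Proposition 2.1.1.** *Let $\xi_1,\dots,\xi_q$, $q\ge2$, be jointly normal with unit variances and arbitrary means and correlations. For $\rho>0$,*

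$$\Pr\Big\{\max_j\xi_j\le0,\text{ and }\xi_h,\xi_{h'}\ge-\rho\text{ for some }h,h'\text{ with }|\mathrm{Corr}(\xi_h,\xi_{h'})|\le\tfrac{\sqrt3}{2}\Big\}\le C\rho^2\log q .$$

The restriction on correlation applies only to the pair $h,h'$. The polyhedron may be arbitrarily thin and may have many nearly parallel facets. Fang et al. (2023) give a related extension of Nazarov's inequality, for integrals of derivatives of the normal density over polyhedra. Our proof uses a random two-dimensional section, a device from integral geometry (see Adler and Taylor, 2007).

**Proposition 2.1.2.** *Under (1.1), let $B_\rho:=\max_i(\mu_i-\mu_*+\rho\,d_{i*})$ for $\rho>0$. Then $B_\rho\ge0$ and $\mathrm EB_\rho\le4\rho^2w$.*

This second inequality is elementary. It says that near-maximizers are usually close to the maximizer; see Ota (2026) for a study of near-maximizers of Gaussian processes.

## 2.2. Unresolved Sets

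Fix $r,\delta>0$ and $m\ge1$. Call a set $J$ of systems *unresolved* if

$$|\mu_h-\mu_i|+\delta\le r\,d_{hi}\quad\text{for all distinct }h,i\in J, \tag{2.1}$$

$$\mu_j\le\mu_i+r\,d_{ij}+m\delta\quad\text{for all }i\in J\text{ and }j=1,\dots,k. \tag{2.2}$$

Let $U$ be the largest size of an unresolved set. It depends only on $\mu$, and $U\ge1$ because $\{*\}$ is unresolved.

**Proposition 2.2.1.** *Under (1.1),*

$$\mathrm E[U-1]\le Cr^2\left(m^2k\log k+\frac{mw}{\delta}\right).$$

**Proof.** Let $J$ be unresolved with $|J|\ge2$, and identify each $i\in J$ with the point $v_i$. By (2.1), these points are at least $\delta/r$ apart. Call $i\in J$ a *corner* if two other members $h,h'$ of $J$ determine lines through $v_i$ that meet at an angle of at least $\pi/6$. Angles between lines are taken in $[0,\pi/2]$.

First consider the corners. Fix $i$. For each $j$ with $d_{ij}>0$, define

$$\xi_j:=\frac{\mu_j-\mu_i-m\delta}{d_{ij}}-r .$$

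These variables have unit variances, and their correlations are the cosines between the vectors $v_j-v_i$. Let $\mathcal C_i$ be the event in Proposition 2.1.1 for these variables, with $\rho=3mr$. It does not depend on $J$, and it is empty if there are fewer than two such variables.

If $i\in J$, then (2.2) gives $\xi_j\le0$ for all $j$. For each other $h\in J$, (2.1) gives $\xi_h\ge-r-mr-r\ge-3mr$. Thus $\mathcal C_i$ occurs whenever $i$ is a corner, and

$$\Pr\{\mathcal C_i\}\le Cm^2r^2\log k .$$

Next consider the set $J'$ of members that are not corners. Let $D$ be the diameter of $J$. We claim that

$$|J'|\le1+2rD/\delta. \tag{2.3}$$

We may assume that $J'$ contains two distinct points $a$ and $b$. Take any distinct $x,y\in J'$, labelled so that $x\ne a$. The lines $ab$ and $ax$ meet at an angle below $\pi/6$, because $a$ is not a corner. So do the lines $xa$ and $xy$, because $x$ is not a corner. Hence the directions of $ab$ and $xy$ differ by less than $\pi/3$. The projections of the points of $J'$ onto the line $ab$ are therefore at least $\delta/(2r)$ apart, which proves (2.3).

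It remains to bound $D$. Some $i\in J$ has $d_{i*}\ge D/2$, and then $\delta\le rD\le2r\,d_{i*}$. Inequality (2.2) with $j=*$ gives

$$\mu_i-\mu_*\ge-r\,d_{i*}-m\delta\ge-3mr\,d_{i*}.$$

Consequently $B_{4mr}\ge mr\,d_{i*}\ge mrD/2$. Combining the two parts,

$$U-1\le\sum_{i=1}^k\mathbf 1_{\mathcal C_i}+\frac{4B_{4mr}}{m\delta},$$

and this also holds when $U=1$. Take expectations and apply Proposition 2.1.2. □

# CHAPTER 3. Procedures with Thinning

Ordinary screening discards a system when the data show that it is worse than another. Our procedures discard it when the data show that it is *not much better* than another system that is being kept. We call this thinning. It may well discard the best system, which is harmless when only the value of the maximum is wanted.

## 3.1. Selecting a Good System

At stage $\ell=0,1,\dots,m-1$, each surviving system has been evaluated in the first $n_\ell=9^\ell n_0$ replications. Let $\bar X_i$ be its sample average, and let $S_{hi}$ be the sample standard deviation of the differences between systems $h$ and $i$. We visit the survivors in decreasing order of $\bar X_i$. We drop $i$ if some system $h$ already kept at this stage satisfies

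$$\bar X_i+W_{hi}\le\bar X_h+\delta,\qquad\text{where }W_{hi}:=\frac{4\lambda S_{hi}}{\sqrt{n_\ell}}. \tag{3.1}$$

Here $\lambda$ is a Bonferroni critical value and $\delta=\epsilon/m$. Algorithm A.1 gives the parameters.

The factor 4 leaves a margin in each comparison. Because of this margin, the survivors satisfy (2.2) even against systems that were dropped long before. Saad et al. (2023) also use the triangle inequality for $s_{hi}$ to account for dropped systems.

Let $\hat\imath$ be the selected system and $T_1$ the cost.

**Proposition 3.1.1.** *Let $0<\epsilon\le\sigma$ and $0<\alpha_I<1$, and put $\Lambda:=\log(k\sigma/(\epsilon\alpha_I))$.*

*(i) For every $\mu$ and every $\Sigma$ with all $\sigma_i\le\sigma$, Algorithm A.1 satisfies $\Pr\{\mu_{\hat\imath}\ge\mu_*-\epsilon\}\ge1-\alpha_I$.*

*(ii) Under (1.1) and (1.2),*

$$\mathrm E[T_1\mathbf 1_{\mathcal G}]\le C\kappa^2\Lambda^4\left(k\log k+\frac w\epsilon\right).$$

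*In particular, in the model of Section 1.1,*

$$\mathrm ET_1\le C\Lambda^5\left(\frac k{\tau^2}+\frac{\sigma}{\tau\epsilon}\right). \tag{3.2}$$

As $\tau$ decreases from 1 to $\epsilon/\sigma$, the bound (3.2) moves from the additive cost $k+\sigma/\epsilon$ to the worst-case cost $k\sigma^2/\epsilon^2$.

## 3.2. Estimating the Maximum

Let $\alpha_a,\alpha_b\in(0,1/2)$ be the error probabilities for the lower and upper confidence limits. A clairvoyant who knows $*$ and $\sigma_*$, and who uses the usual normal interval of width $L$, needs the sample size

$$N_*:=(z_{1-\alpha_a}+z_{1-\alpha_b})^2\sigma_*^2/L^2 .$$

Algorithm A.2 selects a system by thinning, with a tolerance that is a small fraction of $L$. It then restarts, as in Lesnevski (2006, §3.2.6), and applies the two-stage procedure of Stein (1945) to that system alone. The tolerance is added to the upper limit. Let $T$ be the total cost.

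**Proposition 3.2.1.** *Let $0<L\le\sigma/4$ and $N=\sigma^2/L^2$.*

*(i) Algorithm A.2 returns an interval of width $L$. For every $\mu$ and every $\Sigma$ with all $\sigma_i\le\sigma$, its lower limit exceeds $\mu_*$ with probability at most $\alpha_a$, and its upper limit is below $\mu_*$ with probability at most $\alpha_b$.*

*(ii) Under (1.1) and (1.2), with $C_\alpha$ depending only on $\alpha_a$ and $\alpha_b$,*

$$\mathrm E[(T-N_*)\mathbf 1_{\mathcal G}]\le C_\alpha\left\{N^{3/4}+\kappa^2\log^4(kN)\left(k\log k+\frac w\sigma N^{3/4}\right)\right\}.$$

*In particular, in the model of Section 1.1,*

$$\mathrm ET\le\mathrm EN_*+C_\alpha\tau^{-2}\log^5(kN)\,\big(k+N^{3/4}\big). \tag{3.3}$$

Suppose that $\tau$, $\alpha_a$ and $\alpha_b$ are fixed and $\min_i\sigma_i/\sigma$ is bounded away from zero. Then (3.3) gives $\mathrm ET\le(1+o(1))\mathrm EN_*$ whenever $k\log^5N=o(N)$. This holds uniformly over $\mu^0$ and the correlations, with no assumption that the best system stands out.

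# CHAPTER 4. Limits on Efficiency

## 4.1. Arbitrary Procedures

**Proposition 4.1.1.** *In the model of Section 1.1, let $\mu^0=0$, let $\Sigma$ be $\sigma^2$ times the identity, and let $\epsilon/\sigma\le\tau\le1$. Consider a procedure, which may know $\Sigma$, that does one of the following with probability at least $3/4$ for every $\mu$: it selects a system within $\epsilon$ of the best, or it covers $\mu_*$ with an interval of width $\epsilon$. Its expected cost is at least*

$$c\left(\frac{k}{\tau^2\log k}+\frac\sigma{\tau\epsilon}\right).$$

For $\alpha_I\le1/4$, the bound (3.2) is thus optimal up to powers of $\Lambda$ in all of $k$, $\tau$ and $\sigma/\epsilon$. For intervals with $\alpha_a+\alpha_b\le1/4$ and fixed $\tau$, no procedure stays within a constant factor of the clairvoyant on this example once $k/(N\log k)\to\infty$.

## 4.2. Procedures That Retain the Best

The next result shows that a willingness to discard the best system is essential.

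**Proposition 4.2.1.** *In the example of Section 1.3, let $n$ be a positive integer. Suppose that, for every value of $(Z_1,Z_2)$ for which the best system is unique, a procedure evaluates that system in all of the first $n$ replications with probability at least $3/4$. Then its expected cost is at least $k\sqrt n/40$.*

This applies to Algorithms A.2–A.5 of Lesnevski (2006), run with CRN, without control variates, and with screening error at most $1/8$. They retain the best system with probability at least $7/8$. They evaluate a retained system in consecutive replications, at least $(z_{1-\alpha_a}+z_{1-\alpha_b})^2\hat\sigma_i^2/L^2$ times. The estimate $\hat\sigma_i^2$ is distributed as $\sigma_i^2\chi^2_\nu/\nu$ with $\nu\ge2$, conditionally on the earlier data if there is a restart. By the Chernoff bound, it is below $\sigma_i^2/24$ with probability at most $e/24<1/8$. Since $\sigma_i\ge1$, the hypothesis holds with

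$$n=\left\lfloor\frac{(z_{1-\alpha_a}+z_{1-\alpha_b})^2}{24L^2}\right\rfloor .$$

For example, let $k$ be of order $N^{3/4}$ and let $N\to\infty$. Those procedures then cost at least a constant times $N^{1/4}$ times as much as the clairvoyant, while Algorithm A.2 costs at most $1+o(1)$ times as much.

## 4.3. Conclusions

For normal outputs and a normal perturbation that satisfies (1.2), near-ties are inexpensive on average, whatever the arrangement of the scenarios. To obtain the full benefit, a procedure must stop trying to preserve the identity of the best system. The number of scenarios then enters the cost additively.

We do not claim that the logarithmic factors or the term $N^{3/4}$ are optimal. The numerical constants in the algorithms were chosen to shorten the proofs, and we have not tested them in experiments.

# APPENDIX A. Algorithms

## A.1. A Multi-Stage Algorithm with Thinning

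1. USER INPUT: The bound $\sigma$, a tolerance $\epsilon\le\sigma$, and an error probability $\alpha_I$.

2. ALGORITHM PARAMETERS: Let $m$ be the least positive integer with $3^{m-1}\ge2m\sigma/\epsilon$. Set
$$\delta\leftarrow\epsilon/m,\qquad\beta\leftarrow\min\{\alpha_I,\epsilon^2/\sigma^2\},\qquad\lambda\leftarrow\sqrt{2\log(2mk^2/\beta)},\qquad n_0\leftarrow\lceil64\lambda^2\rceil+1 .$$

3. INITIALIZATION: Set $\ell\leftarrow0$ and $I(0)\leftarrow\{1,\dots,k\}$.

4. SIMULATION: Extend the sample of each system in $I(\ell)$ to the first $n_\ell=9^\ell n_0$ replications. Compute $\bar X_i$ and $S_{hi}$ from all $n_\ell$ replications.

5. THINNING: Set $I(\ell+1)\leftarrow\emptyset$. Visit each $i\in I(\ell)$ in decreasing order of $\bar X_i$, breaking ties by index. Add $i$ to $I(\ell+1)$ unless (3.1) holds for some $h$ already in $I(\ell+1)$.

6. CONTINUE OR SELECT: If $|I(\ell+1)|=1$ or $\ell=m-1$, return the first system $\hat\imath$ that was added to $I(\ell+1)$. Otherwise increase $\ell$ by one and go to Step 4.

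## A.2. A Fixed-Width Algorithm with Thinning and Restarting

1. USER INPUT: The bound $\sigma$, a width $L\le\sigma/4$, and error probabilities $\alpha_a,\alpha_b\in(0,1/2)$.

2. SELECTION: Set $\eta\leftarrow\sqrt{L/\sigma}$, $\epsilon\leftarrow\eta L$ and $\alpha_I\leftarrow\eta\alpha_b$. Obtain $\hat\imath$ from Algorithm A.1.

3. FIRST STAGE OF ESTIMATION: Set $\nu\leftarrow\lceil1/\eta\rceil$. Evaluate $\hat\imath$ in $\nu+1$ new replications, and let $S^2$ be their sample variance. With $t_{\nu,p}$ the $p$ quantile of Student's distribution, set
$$t_a\leftarrow t_{\nu,1-\alpha_a},\qquad t_b\leftarrow t_{\nu,1-\alpha_b+\alpha_I},\qquad\gamma\leftarrow\frac{t_a+t_b}{L-\epsilon}.$$

4. SECOND STAGE OF ESTIMATION: Extend the new sample to size $n'=\max\{\nu+1,\lceil\gamma^2S^2\rceil\}$, and let $\hat\mu$ be its average.

5. CONFIDENCE INTERVAL: Return $[\hat\mu-t_a/\gamma,\ \hat\mu+t_b/\gamma+\epsilon]$.

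# APPENDIX B. Proofs

## B.1. The Gaussian Inequalities

### B.1.1. Proof of Proposition 2.1.1

Let $p$ be the probability to be bounded. Let $\Gamma^0,\Gamma^1,\Gamma^2$ be independent copies of the centered vector $\xi-\mathrm E\xi$. On the disk $\mathbb D:=\{y\in\mathbb R^2:\|y\|\le1/2\}$, define

$$f_j(y):=\mathrm E\xi_j+g(y)\Gamma^0_j+y_1\Gamma^1_j+y_2\Gamma^2_j,\qquad g(y):=\sqrt{1-\|y\|^2}.$$

Call $y\in\mathbb D$ *marked* if $\max_jf_j(y)\le0$ and there are $h,h'$ with

$$f_h(y),f_{h'}(y)\ge-\rho,\qquad\|\nabla f_h(y)-(1,1)\|\le\tfrac14,\qquad\|\nabla f_{h'}(y)-(1,-1)\|\le\tfrac14. \tag{B.1}$$

The marked set is closed. We bound its expected area from below and from above.

*Lower bound.* Fix $y$. The vector $f(y)=(f_j(y))_j$ has the law of $\xi$, and

$$\nabla f_j(y)=(\Gamma^1_j,\Gamma_j^2)-\Gamma^0_j\,y/g(y).$$

Every component of every gradient is uncorrelated with every component of $f(y)$. Hence the gradients are independent of $f(y)$.

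The pair $(\nabla f_h(y),\nabla f_{h'}(y))$ is a centered normal vector in $\mathbb R^4$. Its covariance is the Kronecker product of the correlation matrix of $(\xi_h,\xi_{h'})$ and the matrix $\mathrm{Id}+yy^\top/g(y)^2$. The second factor has eigenvalues in $[1,4/3]$. If the correlation is at most $\sqrt3/2$ in absolute value, the product therefore has eigenvalues in $[1/8,8/3]$. The two gradient conditions in (B.1) then hold with probability at least an absolute constant $c_0>0$.

Condition on $f(y)$. When it lies in the event of the proposition, apply this bound to the first pair $h,h'$ that witnesses the event. It follows that $y$ is marked with probability at least $c_0p$. By Fubini's theorem, the expected marked area is at least $\pi c_0p/4$.

*Upper bound.* Put $M:=1+\max_j|\Gamma_j^0|$. The Hessian of $g$ has operator norm $g^{-3}<2$ on $\mathbb D$. Thus, for all $y,y'\in\mathbb D$ and all $j$,

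$$f_j(y')\ge f_j(y)+\langle\nabla f_j(y),y'-y\rangle-M\|y'-y\|^2 .$$

Let $y$ and $y'$ be marked, and label them so that $u:=y'-y$ has $u_1\ge0$. Take the indices $h,h'$ of (B.1) at $y$. Let $j=h$ if $u_2\ge0$ and $j=h'$ otherwise. Then

$$\langle\nabla f_j(y),u\rangle\ge u_1+|u_2|-\tfrac14\|u\|\ge\tfrac34\|u\| ,$$

and so

$$0\ge f_j(y')\ge-\rho+\tfrac34\|u\|-M\|u\|^2 .$$

Consequently, $\|u\|\le1/(4M)$ implies $\|u\|\le2\rho$.

Cover $\mathbb D$ by $\lceil6M\rceil^2\le49M^2$ squares of side at most $1/(6M)$. Each has diameter below $1/(4M)$. Its marked part therefore has diameter at most $2\rho$, and area at most $4\rho^2$. The total marked area is at most $196M^2\rho^2$. Finally, $\mathrm EM^2\le C\log q$ by the union bound for normal tails. Comparing the two bounds completes the proof. □

### B.1.2. Proof of Proposition 2.1.2

Taking $i=*$ shows that $B_\rho\ge0$. Let $F(x):=\max_i(\mu_i^0+\langle v_i,x\rangle)$, and let $Z'$ be an independent copy of $Z$. Given $Z$, let $i$ attain the maximum that defines $B_\rho$. Then

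$$F(Z+\rho Z')-F(Z)-\rho\langle v_*,Z'\rangle\ge\max\{0,\ \mu_i-\mu_*+\rho\langle v_i-v_*,Z'\rangle\}.$$

The right side is at least $B_\rho$ when $\langle v_i-v_*,Z'\rangle\ge d_{i*}$, an event of conditional probability at least $\Phi(-1)$. Also $\mathrm E\langle v_*,Z'\rangle=0$. Hence

$$\Phi(-1)\,\mathrm EB_\rho\le\mathrm EF(Z+\rho Z')-\mathrm EF(Z).$$

The vector $Z+\rho Z'$ has the law of $tZ$, where $t=\sqrt{1+\rho^2}$. Since $F(tZ)\le F(Z)+(t-1)\max_i\langle v_i,Z\rangle$, the right side is at most $(t-1)w\le\rho^2w/2$. The result follows from $2\Phi(-1)>1/4$. □

## B.2. Validity and Cost of the Procedures

### B.2.1. Proof of Proposition 3.1.1

Put $e_\ell:=\lambda/\sqrt{n_\ell}$ and $e_{-1}:=3e_0$. Then $e_{\ell-1}=3e_\ell$, and $e_\ell\le3^{-\ell}/8$ for $\ell\ge0$. Both $s_{hi}$ and, at each stage, $S_{hi}$ satisfy the triangle inequality.

*The good event.* Define the stage-$\ell$ statistics for all systems, whether or not they are evaluated. Let $\mathcal E$ be the event that, for all $\ell<m$ and all $h,i$,

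$$|\bar X_h-\bar X_i-(\mu_h-\mu_i)|\le e_\ell s_{hi}\qquad\text{and}\qquad|S_{hi}-s_{hi}|\le s_{hi}/4 .$$

Fix $(\mu,\Sigma)$. Both inequalities hold almost surely if $s_{hi}=0$. Otherwise the first fails with probability at most $2e^{-\lambda^2/2}$.

For the second, let $\nu=n_\ell-1\ge64\lambda^2$. The variable $\sqrt\nu\,S_{hi}/s_{hi}$ is distributed as the norm of a $\nu$-dimensional standard normal vector, whose mean lies in $[\sqrt\nu-1,\sqrt\nu]$. By Gaussian concentration (Boucheron et al., 2013, Thm. 5.6), this norm is within $\lambda$ of its mean except with probability $2e^{-\lambda^2/2}$. In that case $|S_{hi}/s_{hi}-1|\le(\lambda+1)/\sqrt\nu\le1/4$, because $\lambda\ge1$.

The union bound gives $\Pr\{\mathcal E^c\mid\mu,\Sigma\}\le2mk^2e^{-\lambda^2/2}=\beta$. On $\mathcal E$,

$$3e_\ell s_{hi}\le W_{hi}\le5e_\ell s_{hi}. \tag{B.2}$$

*Dropped systems.* Work on $\mathcal E$. If $h$ causes $i$ to be dropped at stage $\ell$, then (3.1) and (B.2) give

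$$\mu_i\le\mu_h+\delta-2e_\ell s_{hi}.$$

It follows by induction that, whenever $I(\ell)$ is formed, each system $j$ has a representative $h\in I(\ell)$ with

$$\mu_j\le\mu_h+\ell\delta-2e_{\ell-1}s_{jh}. \tag{B.3}$$

Indeed, for $\ell=0$ take $h=j$. If the representative is kept at stage $\ell$, use it again, since $e_\ell\le e_{\ell-1}$. If $h'$ causes it to be dropped, use $h'$, since $e_{\ell-1}s_{jh}+e_\ell s_{hh'}\ge e_\ell s_{jh'}$.

*Validity.* Suppose that all $\sigma_i\le\sigma$, so that $s_{hi}\le2\sigma$. If stage $m-1$ is reached, then $W_{hi}\le2\sigma3^{-(m-1)}\le\delta$ for every pair, and the first system visited causes all others to be dropped. The algorithm thus ends with one survivor. Inequality (B.3) with $j=*$ gives $\mu_*\le\mu_{\hat\imath}+m\delta$ on $\mathcal E$. Since $m\delta=\epsilon$ and $\beta\le\alpha_I$, this proves (i).

*The survivors are unresolved.* If $h$ and then $i$ are both kept at stage $\ell$, then $0\le\bar X_h-\bar X_i<W_{hi}-\delta$. Therefore

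$$|\mu_h-\mu_i|+\delta\le6e_\ell s_{hi}. \tag{B.4}$$

Now let $i\in I(\ell+1)$ and $h\in I(\ell)$. We claim that $\bar X_h\le\bar X_i+W_{hi}+\delta$. This is clear if $h$ is kept. If $h'$ causes $h$ to be dropped, then $h'$ is kept, and

$$\bar X_h\le\bar X_{h'}+\delta-W_{hh'}\le\bar X_i+W_{h'i}-W_{hh'}+\delta\le\bar X_i+W_{hi}+\delta .$$

By (B.2), the claim implies $\mu_h\le\mu_i+6e_\ell s_{hi}+\delta$. Apply this to the representative $h$ of an arbitrary system $j$ in (B.3). Since $2e_{\ell-1}=6e_\ell$,

$$\mu_j\le\mu_i+(\ell+1)\delta+6e_\ell(s_{hi}-s_{jh})\le\mu_i+m\delta+6e_\ell s_{ij}. \tag{B.5}$$

On $\mathcal E\cap\mathcal G$, Inequalities (B.4) and (B.5) show that $I(\ell+1)$ is unresolved with $r=6\kappa e_\ell$.

*Cost.* For $\ell\ge1$, let $U_\ell$ be the variable $U$ of Section 2.2 with $r=r_\ell:=6\kappa e_{\ell-1}$. Stage $\ell$ is run only if $|I(\ell)|\ge2$. On $\mathcal E\cap\mathcal G$, it therefore costs at most $2n_\ell(U_\ell-1)$. We have $n_\ell r_\ell^2=324\kappa^2\lambda^2$ for every $\ell$, and $\delta=\epsilon/m$. Proposition 2.2.1 gives

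$$\mathrm E[T_1\mathbf 1_{\mathcal E\cap\mathcal G}]\le kn_0+C\kappa^2\lambda^2m^3\left(k\log k+\frac w\epsilon\right).$$

The cost never exceeds $kn_{m-1}$. The minimality of $m\ge2$ gives $9^{m-1}\le36m^2\sigma^2/\epsilon^2$. Hence

$$\mathrm E[T_1\mathbf 1_{\mathcal E^c}]\le\beta kn_{m-1}\le36m^2kn_0 .$$

Each of $m$, $\lambda^2$, $n_0$ and $\log k$ is at most $C\Lambda$, and $\kappa\ge1$. This proves the first bound in (ii). The values of $\kappa$ and $w$ in Section 1.1 give (3.2). □

### B.2.2. Proof of Proposition 3.2.1

Note that $\eta=N^{-1/4}\le1/2$. The width of the interval is $(t_a+t_b)/\gamma+\epsilon=L$.

*Validity.* Condition on $(\mu,\Sigma)$ and on the selection. If $\sigma_{\hat\imath}>0$, then $\sqrt{n'}(\hat\mu-\mu_{\hat\imath})/S$ has Student's distribution with $\nu$ degrees of freedom (Stein, 1945). Since $S/\sqrt{n'}\le1/\gamma$,

$$\Pr\{\mu_{\hat\imath}<\hat\mu-t_a/\gamma\}\le\alpha_a,\qquad\Pr\{\mu_{\hat\imath}>\hat\mu+t_b/\gamma\}\le\alpha_b-\alpha_I .$$

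These bounds are trivial if $\sigma_{\hat\imath}=0$. We always have $\mu_*\ge\mu_{\hat\imath}$. By Proposition 3.1.1, $\mu_*\le\mu_{\hat\imath}+\epsilon$ except with probability $\alpha_I$. This proves (i).

*Cost.* Under the same conditioning, the mean of $n'$ is at most $\nu+2+\gamma^2\sigma_{\hat\imath}^2$. Recall that $t_{\nu,p}=z_p+O(1/\nu)$, uniformly for $p$ in compact subsets of $(0,1)$. Since $1/\nu\le\eta$, $\alpha_I=\eta\alpha_b$ and $\epsilon=\eta L$,

$$\gamma^2\le\frac{(z_{1-\alpha_a}+z_{1-\alpha_b})^2+C_\alpha\eta}{L^2}. \tag{B.6}$$

The selected system may have a larger variance than the best. On $\mathcal G$,

$$\sigma_{\hat\imath}^2-\sigma_*^2\le2\sigma s_{\hat\imath*}\le2\sigma\kappa\,d_{\hat\imath*}.$$

On $\mathcal E\cap\mathcal G$ we have $\mu_*-\mu_{\hat\imath}\le\epsilon$, so $d_{\hat\imath*}\le(B_\rho+\epsilon)/\rho$ for every $\rho>0$. Take $\rho=\kappa L/\sigma$ and apply Proposition 2.1.2. The event $\mathcal E^c$ has probability at most $\beta\le\eta$, so

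$$\mathrm E[(\sigma_{\hat\imath}^2-\sigma_*^2)\mathbf 1_{\mathcal G}]\le8\kappa^2Lw+3\eta\sigma^2 .$$

With (B.6) and $\nu+2\le C\eta N$, this gives

$$\mathrm E[(n'-N_*)\mathbf 1_{\mathcal G}]\le C_\alpha\left(\eta N+\kappa^2w/L\right).$$

Add the bound of Proposition 3.1.1(ii) for the selection step. There $\Lambda\le C_\alpha\log(kN)$. Since $\eta N=N^{3/4}$ and $w/L\le w/\epsilon=(w/\sigma)N^{3/4}$, the first bound in (ii) follows. The values of $\kappa$ and $w$ in Section 1.1 give (3.3). □

## B.3. The Lower Bounds

### B.3.1. Proof of Proposition 4.1.1

Fix $\mu$. Let $\Delta_i:=\mu_*-\mu_i$, and let $K_i$ be the number of evaluations of system $i$. Obtain $\mu'$ from $\mu$ by raising $\mu_i$ to $\mu_*+2\epsilon$.

All outputs are independent here. The change-of-measure lemma of Kaufmann et al. (2016, Lemma 1), followed by Pinsker's inequality, states that for any event $A$ determined when the procedure stops,

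$$\mathrm E_\mu[K_i]\,\frac{(\Delta_i+2\epsilon)^2}{2\sigma^2}\ge2\big(\Pr\nolimits_\mu\{A\}-\Pr\nolimits_{\mu'}\{A\}\big)^2 .$$

For selection, take $A=\{\hat\imath=i\}$. Its probability is at least $3/4$ under $\mu'$. Under $\mu$, it exceeds $1/2$ for at most one $i$. For an interval, let $A$ be the event that the interval contains the number $\mu_*$. Its probability is at least $3/4$ under $\mu$ and at most $1/4$ under $\mu'$.

In both cases, $\mathrm E_\mu K_i\ge\sigma^2/(4(\Delta_i+2\epsilon)^2)$ for all but at most one $i$. This bound is largest for $i=*$, so the expected cost given $\mu$ is at least

$$\sum_{i\ne*}\frac{\sigma^2}{4(\Delta_i+2\epsilon)^2}. \tag{B.7}$$

Now average over $\mu$. By Markov's inequality, with probability at least $1/2$ every $\Delta_i$ is at most $4\tau\sigma\sqrt{2\log k}$. Since $\epsilon\le\tau\sigma$, the mean of (B.7) is at least $ck/(\tau^2\log k)$.

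For the other term, divide the means by $\tau\sigma$. The second largest is nonnegative with probability at least $1/4$. Given that it equals $y\ge0$, the largest is a standard normal variable conditioned to exceed $y$, whose hazard rate is at least $\sqrt{2/\pi}>1/2$. The gap is then at most $x\le1$ with conditional probability at least $1-e^{-x/2}\ge x/4$.

Take $x=\epsilon/(\tau\sigma)$. With probability at least $\epsilon/(16\tau\sigma)$, some term of (B.7) is at least $\sigma^2/(36\epsilon^2)$. Thus the mean of (B.7) is also at least $c\sigma/(\tau\epsilon)$. Averaging the two bounds proves the proposition. □

### B.3.2. Proof of Proposition 4.2.1

Let $A_i$ be the event that system $i$ is evaluated in all of the first $n$ replications. It is determined by the pairs $(Z_1+G_{1j},Z_2+G_{2j})$, $j\le n$, and by the procedure's own randomization.

Fix $Z_1$. When $Z_2=\theta_i$, system $i$ is the unique best, so $A_i$ has probability at least $3/4$. Changing $Z_2$ from $\theta_i$ to $z$ changes the law of these pairs by a Kullback–Leibler divergence of $n(z-\theta_i)^2/2$. By Pinsker's inequality, the total variation distance is at most $\sqrt n\,|z-\theta_i|/2$. Hence $A_i$ has conditional probability at least $1/4$ whenever $|Z_2-\theta_i|\le1/\sqrt n$.

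This last event has probability at least $2\phi(2)/\sqrt n$, because $0\le\theta_i\le1$. The expected cost is therefore at least

$$n\sum_{i=1}^k\Pr\{A_i\}\ge\frac{\phi(2)}2\,k\sqrt n\ge\frac{k\sqrt n}{40}.\qquad\square$$
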